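# The Order of the Worst-Case Plug-In Loss When Weak Independent Features Separate the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a probability model by an approximation lowers the probability of correct classification by at most a constant times $\sqrt\eta$, where $\eta$ bounds their squared Hellinger distance. We determine how far this bound can be improved in Bayesian networks with many weak features. Suppose that, in both models, some features are independent given the class and the remaining features. Suppose also that in the true model each of them has log likelihood ratios bounded by $\gamma$, while their total log likelihood ratio has standard deviation at least $s$ for every pair of classes. For at most $k$ classes, $\gamma\le s\le1$ and $\eta\le s^2$, we prove that the worst-case loss is within absolute constant factors of

$$\frac{\gamma}{s}\sqrt\eta+\frac{\eta}{s}\sqrt{\log\min\{k,\,es^2/\eta\}}.$$

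The class probabilities, the dimension and the remaining features are unrestricted. Naïve Bayes attains both terms on binary features of which only two are dependent. If the approximation need not preserve the independence, the order becomes $(\gamma\eta/s)^{1/2}+(\eta^2/s)^{1/3}$ for every $k\ge2$.

**Keywords:** Bayesian networks, naïve Bayes, plug-in classifier, Hellinger distance, anti-concentration

## 1. Introduction

A plug-in classifier applies Bayes' rule to an approximation of the true model. Its loss is the amount by which its probability of correct classification falls short of the optimum. Building on Van Ryzin (1966) and Glick (1972), Ekdahl and Koski (2006) bound the loss by the variation distance between the two models, and hence by the square root of a Hellinger or Kullback-Leibler divergence. Their Theorem 7 and Corollaries 8 and 9 localize the bounds in a Bayesian network. In particular, leaves that are modeled exactly are integrated out.

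The leaves disappear from the bound, but they still affect the decision. Example 14 of that paper has a thousand features, of which three per class are dependent. A small error on those three changes a decision only where two classes are nearly tied, and the other features may make near ties rare. We ask how much can be gained by taking them into account.

For two classes the expected answer is clear. An error of size $t$ in a log likelihood ratio matters with probability about $t$ and then costs about $t$, so the square root should disappear. Summing this argument over pairs of classes, however, introduces a power of their number $k$. That is of little use when, as in the codebook examples of Ekdahl and Koski, $k$ can be exponentially large.

We settle the question, up to absolute constants, when conditionally independent features of strength at most $\gamma$ separate every two classes by at least $s$ and the approximation preserves their independence (Definitions 1 and 2). For $\gamma\le s\le1$ and squared Hellinger distance at most $\eta\le s^2$, the worst-case loss has order

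$$W(k,\gamma,s,\eta)=\frac{\gamma}{s}\sqrt\eta+\frac{\eta}{s}\sqrt{\log\min\{k,\,es^2/\eta\}}. \tag{1}$$

Thus the square root survives only with the coefficient $\gamma/s$. The number of classes has no effect on that term, and its effect on the second term stops growing at $k\approx s^2/\eta$. Yet no bound linear in $\eta$ holds for all $k$, however weak the features are.

That errors in probabilities need not cause errors in decisions was stressed by Domingos and Pazzani (1997) and Friedman (1997). Audibert and Tsybakov (2007) quantify this under a margin condition, which assumes that near ties are rare. We use the usual division by the size of the margin, but prove the required margin inequality uniformly in $k$. Second order bounds are known for Gaussian discriminant analysis, with the number of classes fixed or entering as a factor (Cai and Zhang, 2019; Bing and Wegkamp, 2023).

Near ties are governed by the anti-concentration of a maximum. For $k$ Gaussian variables the basic inequality, with its factor $\sqrt{\log k}$, is due to Nazarov (2003); see Klivans et al. (2008). Kane (2014) and O'Donnell et al. (2019) obtained counterparts for random signs. Aronow and Lopatto (2026) and Chernozhukov et al. (2026) treat general bounded summands, using resampling and convexity, as we do. We claim no novelty for that type of inequality.

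Two additions are needed for (1). The estimate must be restricted to the event on which the approximation is poor, with nearly proportional dependence on the probability of that event. It must also be freed from the number of classes. The second addition rests on the fact that likelihood ratios are special: few classes can be both close to a given class and often chosen by a classifier.

## 2. Organization

Section 3 defines the models. Section 4 gives two examples that prove the lower bound in (1). Section 5 contains the anti-concentration lemma, and Section 6 applies it to near ties among any number of classes. Section 7 proves the upper bound. Section 8 treats unrestricted approximations and conditionally Gaussian networks.

## 3. Notation and Networks with Weak Features

Let $C$ be the class and $X$ the feature vector. Densities and integrals refer to a fixed $\sigma$-finite product measure. The true and approximate joint densities are

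$$g_c(x)=P(c)f(x|c),\qquad \hat g_c(x)=\hat P(c)\hat f(x|c).$$

Bayes classifier $b=b(x)$ maximizes $g_c(x)$, and the plug-in classifier $\hat b=\hat b(x)$ maximizes $\hat g_c(x)$. Ties go to the smallest label. The loss and the squared Hellinger distance are

$$\Delta=P(b(X)=C)-P(\hat b(X)=C)=\int(g_b-g_{\hat b}),\qquad H=\frac12\sum_c\int\big(\sqrt{g_c}-\sqrt{\hat g_c}\big)^2 .$$

Let $D$ be the Kullback-Leibler divergence between the joint models, in either direction. Theorem 5 and inequality (18) of Ekdahl and Koski (2006), together with $H\le D/2$, give

$$\Delta\le2\sqrt{1-(1-H)^2}\le\sqrt{8H}\le2\sqrt D. \tag{2}$$

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$, and $A\asymp B$ if also $B\lesssim A$. Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Definition 1** *The true model is a $(\gamma,s)$-model if $X=(Y,Z_1,\dots,Z_n)$ with*

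$$f(x|c)=f(y|c)\prod_{i=1}^nf(z_i|y,c), \tag{3}$$

*and, for all $y$, $i$, $z_i$ and distinct classes $c,j$,*

$$f(z_i|y,j)\le e^{\gamma}f(z_i|y,c),\qquad \sigma_{cj}^2(y):=\operatorname{Var}\Big(\sum_{i=1}^n\log\frac{f(Z_i|y,j)}{f(Z_i|y,c)}\;\Big|\;Y=y,\,C=c\Big)\ge s^2 .$$

The $Z_i$ are leaves of the network. The vector $Y$ holds all other features, which may be strong and arbitrarily dependent. Different pairs of classes may be separated by different leaves.

**Definition 2** *An approximation is compatible if $\hat f$ also factorizes as in (3).*

A compatible approximation may change every factor and the class probabilities. It need not satisfy the conditions involving $\gamma$ and $s$. Naïve Bayes is compatible, with true or estimated marginals, and so is any approximation confined to $Y$.

In the examples, a *sign with parameter $v$* takes the values $z=\pm1$ with probabilities $e^{vz}/(2\cosh v)$.

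**Example 1** Let $\gamma\le1$. Give each class a prototype in $\{-1,1\}^n$, with any two prototypes differing in at least $2/\gamma^2$ positions. Given the class, let the $Z_i$ be independent signs whose parameters are $\gamma/2$ times the entries of its prototype, and let $Y$ be any discrete vector independent of $Z$. Each differing position adds $\gamma^2/\cosh^2(\gamma/2)\ge\gamma^2/2$ to $\sigma_{cj}^2$, so this is a $(\gamma,1)$-model.

The divergence from the true model to Naïve Bayes is the class conditional multi-information $I$ of $Y$. Inequality (2) gives $\Delta\le2\sqrt I$. For $0<I\le1$, Theorem 9 will give

$$\Delta\lesssim\gamma\sqrt I+I\sqrt{\log(e/I)}$$

for any number of classes and any class probabilities.

## 4. Examples of Large Loss for Naïve Bayes

Throughout this section $k\ge2$, $0<\gamma\le s\le1$ and $0<\eta\le s^2$. We take $Y\in\{-1,1\}^2$ with

$$f(y|c)=\tfrac14(1+a_cy_1y_2),\qquad |a_c|\le\tfrac12 .$$

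Given $C$, the signs $Z_i$ are independent of each other and of $Y$. Naïve Bayes, with the true marginals and class probabilities, replaces $f(y|c)$ by $1/4$ and changes nothing else.

In class $c$ the divergence from $f$ to $\hat f$ is at most the chi-square distance $a_c^2$. The reverse divergence is $-\frac12\log(1-a_c^2)\le a_c^2$. Hence, in both directions,

$$2H\le D\le\sum_cP(c)a_c^2. \tag{4}$$

**Example 2** Take two equally likely classes with $a_1=a$ and $a_2=-a$. Choose an even $n$ with $2s^2\le n\gamma^2\le4s^2$. All $Z_i$ have parameter $\gamma/2$ in class 1 and $-\gamma/2$ in class 2. The computation in Example 1 shows that this is a $(\gamma,s)$-model.

The log likelihood ratio of $Z$ is $L=\gamma\sum_iZ_i$, and for integers $l$

$$P(L=2\gamma l)=\binom{n}{n/2+l}2^{-n}\frac{\cosh(\gamma l)}{\cosh^n(\gamma/2)} .$$

If $|2\gamma l|\le s$, then $|l|\le\sqrt{n/8}$, and Stirling's formula shows that this probability has order $n^{-1/2}\asymp\gamma/s$. Therefore

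$$P(|L|\le t)\asymp\frac{t+\gamma}{s},\qquad 0\le t\le s. \tag{5}$$

Given $L=0$, Naïve Bayes is correct with probability $1/2$ and Bayes classifier with probability $(1+a)/2$. With $a=\sqrt\eta/2$ we obtain $D\le\eta$ and

$$\Delta\ge\frac a2P(L=0)\gtrsim\frac\gamma s\sqrt\eta .$$

The next example surrounds one class by rivals in independent directions. Its decision region is the familiar extremal polytope for Nazarov's inequality. The rivals take up probability, which limits how many of them are useful.

**Example 3** Take classes $0,1,\dots,m$, where $m=\min\{k-1,\lceil s/\sqrt\eta\rceil\}$. Define $r\ge0$ by $1-\Phi(r)=1/(2m)$. The standard normal tail estimates give

$$1+r\asymp\sqrt{\log 2m},\qquad m\varphi(r)\asymp1+r .$$

Set $P(j)/P(0)=e^{2s^2-2sr}$ for $j\ge1$, so that $P(0)\ge1/(9m)$. Only class 0 has dependent features. We put $a_j=0$ for $j\ge1$ and

$$a_0=a=\sqrt{\kappa\eta/P(0)},$$

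where $\kappa\le1$ is an absolute constant. Since $a^2(1+r)^2\lesssim\kappa\eta m^2\le4\kappa s^2$, we can choose $\kappa$ so that $a(1+r)\le s/2$. By (4), $D\le\eta$.

Let $Z$ consist of $m$ blocks of $\nu$ signs. In class $j\ge1$, the signs of block $j$ have parameter $2s/\sqrt\nu$. All other parameters are zero. As $\nu\to\infty$, the individual log likelihood ratios tend uniformly to zero, and each $\sigma_{cj}^2$ tends to $4s^2$ or $8s^2$. For large $\nu$ we therefore have a $(\gamma,s)$-model.

Put

$$M(z)=\max_{j\ge1}\log\frac{P(j)f(z|j)}{P(0)f(z|0)} .$$

If $y_1y_2=1$ and $0<M<a/4$, then Naïve Bayes chooses a class other than 0, and

$$g_0-g_{\hat b}=\tfrac14P(0)f(z|0)(1+a-e^M)\ge\tfrac a8P(0)f(z|0).$$

There are two such values of $y$, so $\Delta\ge\frac a4P(0)\,P(0<M<a/4\mid C=0)$.

In class 0, the central limit theorem shows that $r+M/(2s)$ converges in law to the maximum of $m$ independent standard normal variables. With $\delta=a/(8s)$, the last probability thus tends to

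$$\Phi(r+\delta)^m-\Phi(r)^m\ge m\,\Phi(r)^{m-1}\,\delta\,\varphi(r+\delta)\gtrsim\delta(1+r).$$

Here we used $\Phi(r)^{m-1}\ge1/2$ and $\delta(1+r)\le1$. For large $\nu$ it follows that

$$\Delta\gtrsim\frac{P(0)a^2(1+r)}{s}\gtrsim\frac\eta s\sqrt{\log2m}\gtrsim\frac\eta s\sqrt{\log\min\{k,es^2/\eta\}} .$$

**Theorem 3** *Let $k\ge2$, $0<\gamma\le s\le1$ and $0<\eta\le s^2$. There is a $(\gamma,s)$-model with at most $k$ classes and binary features, only two of them dependent given the class, for which Naïve Bayes has $\Delta\gtrsim W(k,\gamma,s,\eta)$. Both Kullback-Leibler divergences and $H$ are at most $\eta$.*

**Proof** Use Example 2 if the first term of (1) is the larger, and Example 3 otherwise. ■

## 5. An Anti-Concentration Bound

Call $\xi$ *additive* if $\xi(z)=\xi_0+\sum_i\xi_i(z_i)$ with all terms in $[-\infty,\infty)$. Define

$$w(q)=q\sqrt{\log(e/q)},\qquad w(0)=0 .$$

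This function is increasing and concave on $[0,1]$, and $q\le w(q)\lesssim q^{3/4}$. We also use the following consequence of $e^x\le1+x+x^2$ for $|x|\le1$. If the $U_i$ are independent and centered and $|vU_i|\le1$, then

$$E\exp\Big(v\sum_iU_i\Big)\le\exp\Big(v^2\sum_i\operatorname{Var}U_i\Big). \tag{6}$$

Part (b) of the next lemma follows Nazarov (2003) in controlling the faces of a polytope by their distance from the mean.

**Lemma 4** *Let $s\le1$ and $\gamma,t\in(0,s]$, and let $Z_1,\dots,Z_n$ be independent. For $j$ in a finite nonempty set $J$, let*

$$L_j=m_j+\sum_i\ell_{ji}(Z_i),\qquad \sigma_j^2=\operatorname{Var}L_j\ge s^2,$$

*where each $\ell_{ji}(Z_i)$ is centered and ranges in an interval of length $2\gamma$. Let $\xi=\xi(Z)$ be additive, let $\lambda>0$, and put*

$$M=\max_jL_j,\qquad q=P(|\xi|\ge\lambda/3),\qquad\beta=\sum_je^{-\sigma_j^2/(64\gamma^2)} .$$

*(a) We have*

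$$P(|M|\le t,\ |\xi|\ge\lambda)\lesssim\frac{t+\gamma}{s}\,q\sqrt{\log(2|J|)}+\beta .$$

*(b) If $\tau\ge1$ and $m_j\ge-\tau\sigma_j^2/s$ for all $j$, then*

$$P(|M|\le t,\ |\xi|\ge\lambda)\lesssim\frac{t+\gamma}{s}\big(\tau q+w(q)\big)+\beta .$$

**Proof** *Step 1. Half of the features detect that $\xi$ is large.* For $S\subseteq\{1,\dots,n\}$ write $\xi=U+U'$, where $U'=\sum_{i\in S}\xi_i(Z_i)$ and $U$ contains the other terms. There is a real $a$ with $P(|U+a|\ge\lambda/3)\le q$. Indeed, any $a$ will do if $q=1$. If $q<1$, average over the independent variable $U'$, noting that the value $U'=-\infty$ gives probability one.

The event $\{|\xi|\ge\lambda\}$ is covered by $\{|U+a|\ge\lambda/3\}$ and $\{|U'-a|\ge2\lambda/3\}$. By the triangle inequality the second event has probability at most $2q$. The first depends only on features outside $S$, and the second only on features in $S$.

Now let $S$ be a uniformly random subset, independent of $Z$. Its complement is also uniform. It therefore suffices to bound $P(A,\,|M|\le t)$ for events

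$$A\in\mathcal G:=\sigma\big(S,(Z_i)_{i\notin S}\big)\quad\text{with}\quad P(A)\le2q .$$

*Step 2. Resampling the other half.* For $u\in[-t,t+2\gamma]$ let

$$F=\max_j\frac{L_j-u}{\sigma_j^2},$$

and let $j^*$ be the first maximizer. Neither depends on $S$. Let $F^{(i)}$ be the value of $F$ after $Z_i$ is replaced by an independent copy $Z_i'$. Then

$$F-F^{(i)}\le\frac{\ell_{j^*i}(Z_i)-\ell_{j^*i}(Z_i')}{\sigma_{j^*}^2}. \tag{7}$$

Write $E_{\mathcal G}$ for expectation given $\mathcal G$. For $i\in S$ the pair $(F,F^{(i)})$ is exchangeable given $\mathcal G$, so

$$E_{\mathcal G}\big[1_{\{F>0\}}(F-F^{(i)})\big]=E_{\mathcal G}\big[1_{\{F\le0<F^{(i)}\}}(F^{(i)}-F)\big]\ge E_{\mathcal G}\big[1_{\{M\le u\}}F^{(i)}_+\big].$$

Split $1_{\{x>0\}}=\psi(x)+\chi(x)$ with $\chi(x)=\min\{1,sx_+\}$. Then $0\le\psi\le1$, and $\psi$ vanishes outside $(0,1/s)$. Since $\chi$ is $s$-Lipschitz, exchangeability also gives

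$$E_{\mathcal G}\big[\chi(F)(F-F^{(i)})\big]=E_{\mathcal G}\big[(\chi(F)-\chi(F^{(i)}))(F-F^{(i)})_+\big]\le sE_{\mathcal G}(F-F^{(i)})_+^2 .$$

Apply (7) to the terms with $\psi$ and with $\chi$, and sum over $i\in S$. This yields

$$\sum_{i\in S}E_{\mathcal G}\big[1_{\{M\le u\}}F^{(i)}_+\big]\le E_{\mathcal G}\big[\psi(F)G+Q/s\big], \tag{8}$$

where

$$G=\frac1{\sigma_{j^*}^2}\sum_{i\in S}\ell_{j^*i}(Z_i),\qquad Q=1+\max_j\frac1{\sigma_j^2}\sum_{i=1}^n\ell_{ji}(Z_i)^2 .$$

*Step 3. Integration over $u$.* Let $j^\circ$ be the first maximizer of $L_j$, and put $\delta_i=\ell_{j^\circ i}(Z_i')-\ell_{j^\circ i}(Z_i)\le2\gamma$. We have $F^{(i)}\ge(M+\delta_i-u)/\sigma_{j^\circ}^2$. On $\{|M|\le t\}$ it follows that

$$\int_{-t}^{t+2\gamma}1_{\{M\le u\}}F_+^{(i)}\,du\ge\frac{(\delta_i)_+^2}{2\sigma_{j^\circ}^2}.$$

For fixed $j$ consider

$$V_j=\sum_{i=1}^n1_{\{i\in S\}}E\big[(\ell_{ji}(Z_i')-\ell_{ji}(Z_i))_+^2\mid Z_i\big].$$

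Its terms are independent and lie in $[0,4\gamma^2]$, and its mean is $\sigma_j^2/2$. The Chernoff bound gives $P(V_j<\sigma_j^2/4)\le e^{-\sigma_j^2/(64\gamma^2)}$. Hence $V_{j^\circ}\ge\sigma_{j^\circ}^2/4$ outside an event of probability at most $\beta$. Multiplying (8) by $1_A$, integrating over $u$ and taking expectations, we get

$$P(A,\,|M|\le t)\le\beta+16(t+\gamma)\sup_uE\big[1_A\big(\psi(F)G+Q/s\big)\big]. \tag{9}$$

Since $e^x\le1+2x$ on $[0,1]$, we have $E\exp\big(\sum_i\ell_{ji}(Z_i)^2/(4\gamma^2)\big)\le e^{\sigma_j^2/(2\gamma^2)}$. Thus, for $v\ge0$,

$$P(Q\ge4+v)\le\sum_je^{-(1+v)\sigma_j^2/(4\gamma^2)}\le\beta e^{-v/4}.$$

Consequently $E(Q-4)_+\le4\beta$ and $E[1_AQ]\le8q+4\beta$. As $(t+\gamma)/s\le2$, the term with $Q$ in (9) satisfies both claimed bounds. It remains to bound $E[1_A\psi(F)G]$.

*Step 4. Proof of (a).* Put $\Lambda=\sqrt{\log(2|J|)}/s$. If $2\gamma\Lambda>1$, then (a) holds because its left side is at most $q$. Otherwise let

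$$\Gamma=\max_j\frac1{\sigma_j^2}\Big(\sum_{i\in S}\ell_{ji}(Z_i)\Big)_+\ge\psi(F)G .$$

By (6), $P(\Gamma>(1+v)\Lambda\mid\mathcal G)\le|J|e^{-v\Lambda^2s^2}\le2^{-v}$ for $v\ge1$. So $E_{\mathcal G}\Gamma\le3\Lambda$ and $E[1_A\psi(F)G]\le6q\Lambda$, which proves (a).

*Step 5. Proof of (b).* Let $\varepsilon_i=1$ for $i\in S$ and $\varepsilon_i=-1$ otherwise. Then

$$2G=F+\frac{u-m_{j^*}}{\sigma_{j^*}^2}+\frac1{\sigma_{j^*}^2}\sum_{i=1}^n\varepsilon_i\ell_{j^*i}(Z_i).$$

Where $\psi(F)>0$, the first two terms total at most $(4+\tau)/s$, because $u\le3s$. The last term is at most $|N|\sqrt Q/s$, where $N$ is the signed sum divided by the Euclidean norm of its coefficients (and $N=0$ if they vanish).

Given $Z$, the $\varepsilon_i$ are independent fair signs. Hence $E[\,|N|\mid Z]\le1$, and $P(|N|\ge v)\le2e^{-v^2/2}$ by Hoeffding's inequality. Using $\sqrt Q\le2+(Q-4)_+$, we obtain

$$E\big[1_A|N|\sqrt Q\big]\le2\int_0^\infty\min\{2q,2e^{-v^2/2}\}\,dv+4\beta\lesssim w(q)+\beta .$$

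Thus $E[1_A\psi(F)G]\lesssim(\tau q+w(q)+\beta)/s$, and (9) gives (b). ■

## 6. Near Ties Among Any Number of Classes

Consider a $(\gamma,s)$-model with $\gamma\le s\le1$. When $y$ is fixed, we discard the classes with $P(c|y)=0$ and restrict each $z_i$ to its support, which is common to all classes. We write $P_c$, $E_c$ and $f_c$ for the law, expectation and density of $Z$ given $Y=y$ and $C=c$. Put

$$L_{cj}=\log(g_j/g_c),\qquad m_{cj}=E_cL_{cj}.$$

Under $P_c$, the variables $L_{cj}$ with $j\ne c$ have the form required in Lemma 4, with variances $\sigma_{cj}^2$. The remainder $\beta$ could still be large when there are many classes. The second part of the next lemma controls it.

**Lemma 5** *Fix $y$. For distinct classes $c,j$,*

$$\sigma_{jc}\le2\sigma_{cj},\qquad m_{cj}+m_{jc}\ge-3\sigma_{cj}^2. \tag{10}$$

*Moreover, let $R_j$ be sets such that every $z$ lies in at most two of them. For every class $c$ and every $\epsilon>0$,*

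$$\sum_{j\ne c:\;P_j(R_j)\ge\epsilon}e^{-8\sigma_{cj}^2}\le\frac2{\epsilon^2}. \tag{11}$$

**Proof** Let $r_i=\log\big(f(Z_i|y,j)/f(Z_i|y,c)\big)$, so that $|r_i|\le1$. Then

$$\operatorname{Var}_jr_i\le E_j(r_i-E_cr_i)^2\le e\operatorname{Var}_cr_i .$$

The exponential function is $e$-Lipschitz on $[-1,1]$, so $\operatorname{Var}_ce^{r_i}\le e^2\operatorname{Var}_cr_i$. The Cauchy-Schwarz inequality now gives

$$E_jr_i-E_cr_i=\operatorname{Cov}_c(e^{r_i},r_i)\le e\operatorname{Var}_cr_i .$$

Summing both displays over $i$ proves (10).

Next, $E_c(f_j/f_c)^2=\prod_i(1+\operatorname{Var}_ce^{r_i})\le e^{8\sigma_{cj}^2}$. By Cauchy-Schwarz again, $P_j(R_j)^2\le e^{8\sigma_{cj}^2}P_c(R_j)$. Since $\sum_jP_c(R_j)\le2$, this proves (11). ■

**Theorem 6** *Consider a $(\gamma,s)$-model with at most $k$ classes, where $k\ge2$, $s\le1$ and $\gamma,t\in(0,s]$. Let $\hat b$ be any classifier. For each class $c$ let $\xi_c(y,z)$ be additive in $z$. For $\lambda>0$ put*

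$$T=\big\{x:\ \hat b\ne b,\ \ g_{\hat b}\ge e^{-t}g_b>0,\ \ \max(|\xi_b|,|\xi_{\hat b}|)\ge\lambda\big\},\qquad p=P(|\xi_C(X)|\ge\lambda/3).$$

*Then*

$$\int_Tg_b\lesssim\frac ts\min\big\{p\sqrt{\log k},\,w(p)\big\}+\frac\gamma s\,p^{3/4}.$$

**Proof** On $T$ we have $g_b\le eg_c$ for both $c\in\{b,\hat b\}$. At the price of a factor $e$, we may therefore count each point under either of its two classes. In particular $\int_Tg_b\le ep$.

Put $\rho=\gamma/s$, and let $\rho_0$ be a sufficiently small absolute constant. The bound $ep$ proves the theorem if $p<\rho^4$ or $\rho>\rho_0$. We assume from now on that $p\ge\rho^4$ and $\rho\le\rho_0$.

Fix $y$. The estimates below are made under $P_c$ and then averaged over the joint law of $(C,Y)$. The average of $q_c=P_c(|\xi_c|\ge\lambda/3)$ is $p$.

*Removing rarely chosen classes.* Let $R_j=\{z:j\in\{b,\hat b\}\}$, and call $j$ *active* if $P_j(R_j)\ge\rho^4$. Points of $T$ at which $b$ or $\hat b$ is inactive contribute at most $e\rho^4$. By (11), for every $c$,

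$$\sum_{j\ne c\text{ active}}e^{-\sigma_{cj}^2/(64\gamma^2)}\le2\rho^{-8}\exp\Big(8-\frac1{64\rho^2}\Big)\le\rho^4 .$$

Hence $\beta\le\rho^4$ whenever Lemma 4 is applied to a set of active rivals of $c$.

At each remaining point of $T$, write $\{b,\hat b\}=\{c,j\}$ with $|\xi_c|\ge\lambda$. Both $g_c$ and $g_j$ are within a factor $e^t$ of the largest joint density. Therefore

$$\Big|\max_{l\in J}L_{cl}\Big|\le t\quad\text{whenever } j\in J, \tag{12}$$

and the same holds with $c$ and $j$ interchanged.

*The bound involving $k$.* Apply Lemma 4(a) under $P_c$ to all active classes other than $c$. By (12) and averaging,

$$\int_Tg_b\lesssim\frac{t+\gamma}{s}\,p\sqrt{\log k}+\rho^4. \tag{13}$$

*The bound without $k$.* Put $\theta=\sqrt{\log(e/p)}$ and $\tau=4+12\theta$, so that $\tau p\lesssim w(p)$. Let

$$J_c=\{j\ne c\text{ active}:\ m_{cj}\ge-\tau\sigma_{cj}^2/s\}.$$

We count points with $j\in J_c$ under $c$. By (12) and Lemma 4(b), their $P_c$-probability is at most a constant times

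$$\frac{t+\gamma}{s}\big(\tau q_c+w(q_c)\big)+\rho^4 .$$

By concavity of $w$, the average of this expression is at most a constant times

$$\frac{t+\gamma}{s}\,w(p)+\rho^4. \tag{14}$$

We count points with $j\notin J_c$ under $j$. For them, (10) gives

$$m_{jc}>(\tau/s-3)\sigma_{cj}^2\ge(\tau-3)\sigma_{cj}>0 .$$

In particular $c\in J_j$, so $|\max_{l\in J_j}L_{jl}|\le t$ at these points. For each $j$ that occurs in this way, fix one class $c'$, not depending on $z$, with $m_{jc'}\ge(\tau-3)\sigma_{c'j}$. Define the additive function

$$\zeta_j=\frac{L_{jc'}-m_{jc'}}{\sigma_{jc'}} .$$

At every point counted under $j$ we have $L_{jc'}\le t\le\sigma_{c'j}$. By (10) this implies $\zeta_j\le-(\tau-4)/2=-6\theta$.

Since $p\ge\rho^4$ and $\rho\le\rho_0$, we have $2\rho\theta\le1$. Thus (6) gives

$$P_j(|\zeta_j|\ge2\theta)\le2e^{-\theta^2}\le p. \tag{15}$$

Apply Lemma 4(b) under $P_j$ with $J=J_j$, $\xi=\zeta_j$ and $\lambda=6\theta$. It shows that these points also contribute at most a constant times (14).

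Finally, take the smaller of (13) and (14), and use $w(p)\lesssim p^{3/4}$ and $\rho^4\le\rho p^{3/4}$. ■

**Corollary 7** *In a $(\gamma,s)$-model with $s\le1$ and $\gamma,t\in(0,s]$, let $T_t$ be the set where the two largest posterior probabilities are within a factor $e^t$. For any number of classes and any class probabilities,*

$$P\big(X\in T_t,\ b(X)=C\big)\lesssim\frac{t+\gamma}{s}.$$

**Proof** In Theorem 6, let $\hat b$ be the second best class and take $\xi_c\equiv\lambda$. ■

Example 2 with $a=0$ shows, through (5), that this order is attained.

## 7. The Performance Bound

Points with a wide margin can be handled without any assumption on the models.

**Lemma 8** *For any plug-in classifier and $0<t\le1$,*

$$\int_{\{g_{\hat b}<e^{-t}g_b\}}(g_b-g_{\hat b})\le\frac{20H}{t}.$$

**Proof** On the set of integration $b\ne\hat b$. Since $\hat g_{\hat b}\ge\hat g_b$,

$$0<\sqrt{g_b}-\sqrt{g_{\hat b}}\le\big(\sqrt{g_b}-\sqrt{\hat g_b}\big)+\big(\sqrt{\hat g_{\hat b}}-\sqrt{g_{\hat b}}\big).$$

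Using $\coth(t/4)\le5/t$, we get

$$g_b-g_{\hat b}\le\coth(t/4)\big(\sqrt{g_b}-\sqrt{g_{\hat b}}\big)^2\le\frac{10}{t}\sum_c\big(\sqrt{g_c}-\sqrt{\hat g_c}\big)^2 .$$

Integration completes the proof. ■

**Theorem 9** *Let $k\ge2$, $0<\gamma\le s\le1$ and $0<\eta\le s^2$. Over all $(\gamma,s)$-models with at most $k$ classes and all compatible approximations with $H\le\eta$,*

$$\sup\Delta\asymp\frac{\gamma}{s}\sqrt\eta+\frac{\eta}{s}\sqrt{\log\min\{k,\,es^2/\eta\}} .$$

*The same holds if $H$ is replaced by either Kullback-Leibler divergence, and if the approximations are restricted to Naïve Bayes.*

**Proof** Theorem 3 gives all the lower bounds. As $H\le D/2$, it suffices to prove the upper bound when $H\le\eta$.

By Lemma 8, points with $g_{\hat b}<e^{-s}g_b$ contribute at most $20\eta/s$. Every other point with $g_b>g_{\hat b}$ satisfies

$$t/2<\log(g_b/g_{\hat b})\le t \tag{16}$$

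for exactly one $t\in\{s,s/2,s/4,\dots\}$. Sums over $t$ below run through this set.

Let $\xi_c=\log(\hat g_c/g_c)$ where $g_c>0$. Compatibility makes $\xi_c$ additive in $z$. At a point satisfying (16), either $\xi_b=-\infty$ or $\xi_{\hat b}-\xi_b\ge\log(g_b/g_{\hat b})$. In both cases $\max(|\xi_b|,|\xi_{\hat b}|)\ge t/4$. We also have $g_b-g_{\hat b}\le tg_b$ there. With $p_t=P(|\xi_C(X)|\ge t/12)$, Theorem 6 yields

$$\Delta\lesssim\frac\eta s+\frac1s\min\Big\{\sqrt{\log k}\sum_tt^2p_t,\ \sum_tt^2w(p_t)\Big\}+\frac\gamma s\sum_tt\,p_t^{3/4}. \tag{17}$$

We bound the three sums in turn. Summing a geometric series and using $\min\{1,|x|\}\le3|1-e^{x/2}|$, we find

$$\sum_tt^2p_t\lesssim E\min\{1,\xi_C(X)^2\}\lesssim E\big(1-e^{\xi_C(X)/2}\big)^2\le2\eta. \tag{18}$$

Next, $\sum_tt^2=4s^2/3$. Jensen's inequality and (18) give

$$\sum_tt^2w(p_t)\le\frac{4s^2}{3}\,w\Big(\frac3{4s^2}\sum_tt^2p_t\Big)\lesssim\eta\sqrt{\log(es^2/\eta)} .$$

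Finally, $p_t\le1$, and $p_t\lesssim\eta/t^2$ by (18). Hence

$$\sum_tt\,p_t^{3/4}\lesssim\sum_{t\le\sqrt\eta}t+\eta^{3/4}\sum_{t>\sqrt\eta}t^{-1/2}\lesssim\sqrt\eta .$$

Substitution in (17) proves the theorem. ■

At either end of the range, $\gamma=s$ or $\eta=s^2$, the order in Theorem 9 is $\sqrt\eta$. There (2) can be improved only by a constant factor, even for Naïve Bayes with two classes. The ratio of the worst-case loss to $\sqrt\eta$ tends to zero exactly when both $\gamma/s$ and $\eta/s^2$ do, and it then does so uniformly in $k$.

## 8. Other Plug-In Classifiers

We first determine what is lost without compatibility. An unrestricted approximation can place all of its error on the near ties. This produces the exponent $2/3$ known from the comparison inequalities of Audibert and Tsybakov (2007).

**Theorem 10** *Let $k\ge2$, $0<\gamma\le s\le1$ and $0<\eta\le s^2$. Over all $(\gamma,s)$-models with at most $k$ classes and arbitrary approximations with $H\le\eta$,*

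$$\sup\Delta\asymp\Big(\frac{\gamma\eta}{s}\Big)^{1/2}+\Big(\frac{\eta^2}{s}\Big)^{1/3}.$$

**Proof** Let $t=\min\{(\eta s/\gamma)^{1/2},(\eta s)^{1/3}\}$. Then $t\le s$ and $t^2(t+\gamma)/s\asymp\eta$, and the claimed order is $\eta/t$. Lemma 8 and Corollary 7 give

$$\Delta\lesssim\frac\eta t+\frac{t(t+\gamma)}{s}\lesssim\frac\eta t .$$

For the lower bound, take the true model of Example 2 with $a=\kappa t$, where $\kappa\le1/2$. Define the approximation by interchanging $g_1$ and $g_2$ on $\{|L|\le a\}$. The result is again a joint density. On that set

$$\Big|\log\frac{g_1}{g_2}\Big|=\Big|L+y_1y_2\log\frac{1+a}{1-a}\Big|\in[a,4a],$$

and the plug-in classifier chooses the less probable class. By (5),

$$H\asymp\frac{a^2(a+\gamma)}{s},\qquad\Delta\asymp\frac{a(a+\gamma)}{s}.$$

A small enough absolute $\kappa$ gives $H\le\eta$ and $\Delta\gtrsim\eta/t$. ■

Gaussian features behave like the limit $\gamma=0$. The next theorem covers approximations of the kind used in Examples 7 and 13 of Ekdahl and Koski (2006), provided that the classes are separated and share a covariance matrix.

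**Theorem 11** *Let $k\ge2$, $0<s\le1$ and $0<\eta\le s^2$. Consider models with at most $k$ classes in which $Z$, given $Y=y$ and $C=c$, has law $N(\mu_c(y),\Sigma(y))$. Assume that $\Sigma(y)$ is positive definite and that any two of the means $\mu_c(y)$ have Mahalanobis distance at least $s$. Let the approximation keep this Gaussian form and $\Sigma(y)$, while changing the means, $f(y|c)$ and $P(c)$ arbitrarily, subject to $H\le\eta$. Then*

$$\sup\Delta\asymp\frac\eta s\sqrt{\log\min\{k,\,es^2/\eta\}} .$$

**Proof** Lemma 4 holds with $\gamma=\beta=0$ when $Z$ is Gaussian and the $L_j$ and $\xi$ are affine. To see this, standardize $Z$ and replace each coordinate by a normalized sum of $\nu$ independent fair signs. The $m_j$ and $\sigma_j$ are unchanged, while $\gamma$ and $\beta$ tend to zero as $\nu\to\infty$. The probabilities in the lemma converge by the central limit theorem, since the limiting $M$ has no atoms and $\xi$ is either constant or has no atoms in the limit.

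Now repeat the proof of Theorem 6 with every class regarded as active and all terms in $\rho$ omitted. The case $p=0$ is trivial, and (11) is not needed because $\beta=0$. The inequalities (10) hold because $\sigma_{cj}=\sigma_{jc}$ is the Mahalanobis distance and $m_{cj}+m_{jc}=-\sigma_{cj}^2$. Inequality (15) holds because $\zeta_j$ is standard normal.

The functions $\log(\hat g_c/g_c)$ are affine in $z$ or identically $-\infty$. The proof of Theorem 9 therefore gives the upper bound with $\gamma=0$.

For the lower bound, use Example 3 with $Z\in\mathbb R^m$ normal with identity covariance. Let its mean be zero in class 0 and $2s$ times the $j$th unit vector in class $j$. Then $M$ has exactly the limiting law used there. ■

## 9. Summary

We have found the order of the worst-case plug-in loss when weak, conditionally independent features separate the classes, in the range $\gamma\le s\le1$ and $\eta\le s^2$. For approximations that preserve this independence, the square root bound of Ekdahl and Koski (2006) improves to (1) (Theorem 9). Naïve Bayes with a single dependent pair of features shows that no further improvement in order is possible (Theorem 3).

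The upper bound rests on an estimate for near ties that holds for any number of classes and any class probabilities (Theorem 6). The same argument gives the orders for unrestricted approximations (Theorem 10) and for separated conditionally Gaussian classes whose common covariance is retained (Theorem 11). We have not optimized the absolute constants. When the separation exceeds one, the upper bounds apply with $s=1$, and we make no claim of sharpness in the larger separation.
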